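\documentclass[twoside]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{indentfirst}
\def\re{{\mathbb{R}}}
\def\cO{{\mathcal{O}}}
\def\cH{{\mathcal{H}}}
\DeclareMathOperator{\dv}{div}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{\sc A Short Proof of the Approximate Controllability of Stackelberg-Nash
Strategies for Linear Heat Equations in $\re^N$ with Bounded Potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider the linear heat equation in $\re^N$ with bounded measurable potentials,
controlled from bounded open sets by a leader and by followers with quadratic
final-time costs. A theorem of de Jesus and de Menezes states that, if the
followers have a unique Nash equilibrium, then the leader can reach a dense set
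of final states. We give a short proof from textbook facts. The Fredholm
alternative shows that the followers only change the final state by an affine
homeomorphism of $L^2(\re^N)$. The remaining unique continuation property is
proved by differentiating one quotient of norms, with no Carleman estimate.
\end{abstract}

\section{Introduction and main result}\label{introd}

When several agents act on one system, each with its own cost, minimization has
to give way to a notion of equilibrium. In the hierarchic control of J.-L. Lions
\cite{L1}, a leader decides first and the other agents respond. D\'iaz and Lions
\cite{DL} studied the Stackelberg-Nash strategy, in which the response is a Nash
equilibrium, for parabolic equations in bounded domains. This article concerns
the corresponding theorem in the whole space, due to de Jesus and de Menezes
\cite[Theorem 1.1]{JM}.

The setting is the following. Let $N\ge1$, $T>0$, $Q=\re^N\times(0,T)$,
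$a\in L^\infty(Q)$ and $b\in L^\infty(Q)^N$. Let $\cO_0,\cO_1,\dots,\cO_n$ be
nonempty bounded open subsets of $\re^N$. The state $u=u(x,t,f,\mathbf w)$ solves
\begin{equation}\label{state}
\left|\begin{array}{l}
\displaystyle u_t-\Delta u+au+b\cdot\nabla u
=f\chi_{\cO_0}+\sum_{i=1}^n w_i\chi_{\cO_i}\quad\text{in }Q,\\[3pt]
u(x,0)=0\quad\text{in }\re^N,
\end{array}\right.
\end{equation}
where $f$ is the leader's control and $\mathbf w=(w_1,\dots,w_n)$ collects the
followers' controls. All functions are real valued. Given a target
$u^T\in L^2(\re^N)$, constants $\alpha_i>0$ and weights
$\rho_i\in L^\infty(\re^N)$, the $i$-th follower pays
\begin{equation}\label{cost}
J_i(f,\mathbf w)=\frac12\int_0^T\!\!\int_{\cO_i}w_i^2\,dx\,dt
+\frac{\alpha_i}{2}\int_{\re^N}\rho_i^2\,
\big|u(x,T,f,\mathbf w)-u^T\big|^2\,dx .
\end{equation}

\begin{remark}
The values of a control outside its own region enter neither \eqref{state} nor
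\eqref{cost}. We therefore take $f\in\cH_0$ and $w_i\in\cH_i$, where
$\cH_j=L^2(\cO_j\times(0,T))$, and uniqueness is meant in these spaces.
\end{remark}

We say that $\mathbf w$ is a Nash equilibrium for $f$ if, for $i=1,\dots,n$,
\begin{equation}\label{nash}
J_i(f,w_1,\dots,w_i,\dots,w_n)\le J_i(f,w_1,\dots,\overline w_i,\dots,w_n)
\qquad\text{for all }\overline w_i\in\cH_i .
\end{equation}
Two questions arise.

\textbf{$\bullet$ Problem 1.} Does each $f$ determine exactly one Nash
equilibrium $\mathbf w(f)$?

\textbf{$\bullet$ Problem 2.} If so, can the leader bring
$u(\cdot,T,f,\mathbf w(f))$ arbitrarily close to any element of $L^2(\re^N)$?

Besides \cite{DL,JM}, these questions were studied for the Stokes system by
Guill\'en-Gonz\'alez, Marques-Lopes and Rojas-Medar \cite{GMR}. For costs
distributed in time, Araruna, Fern\'andez-Cara and Santos \cite{AFS} obtained
exact controllability to trajectories, and Elgrou and Oukdach \cite{EO} gave an
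abstract duality theory. The main theorem of \cite{JM} answers Problem 2. We
prove it in the following form, where the hypothesis is required for a single
$f$ only.

\begin{theorem}\label{mt}
In the setting above, assume that for some $f\in\cH_0$ there is exactly one Nash
equilibrium. Then every $f\in\cH_0$ has exactly one Nash equilibrium
$\mathbf w(f)$, and the set
\[
\big\{u(\cdot,T,f,\mathbf w(f)) : f\in\cH_0\big\}
\]
is dense in $L^2(\re^N)$.
\end{theorem}

The argument in \cite{JM} moves the whole game to the weighted spaces of
Escobedo and Kavian \cite{EK}, in order to have compact Sobolev embeddings. It
then forms an optimality system of $n+1$ coupled equations, tests it against a
second coupled system, applies the unique continuation theorem of Fabre
\cite{Fa}, which rests on Carleman estimates, and returns to the original
variables. That route needs the second system to be solvable, and it needs the
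equilibria of the weighted and unweighted games to correspond.

We leave the game in $L^2(\re^N)$ and take the final error $z=u(T)-u^T$ as the
only unknown. The Nash conditions become a single equation,
\[
(I+M)z=L_0f-u^T,
\]
where $L_0f$ is the final state produced by the leader alone. The operator $M$
is compact because the followers act on bounded sets, so the hypothesis makes
$I+M$ invertible. It only remains to see that $L_0$ has dense range. This is a
unique continuation property of one scalar equation, and we prove it directly.
Thus neither coupled system appears, and nothing is used from \cite{EK} or
\cite{Fa}. The only outside results needed are variational well-posedness, the
Aubin-Lions lemma on a ball, and the Fredholm alternative.

Several ingredients are borrowed. The operators $L_j$ and the operator form of
the Nash conditions come from \cite{DL} and \cite[Section 4]{JM}, where they
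serve for Problem 1. The unique continuation property is a special case of
Fabre's theorem. Our proof of it follows the frequency function method of Kurata
\cite{Kr} and Poon \cite{Po}. We use the same similarity variables as Camliyurt
and Kukavica \cite[Section 4]{CK}, up to normalization; in them the method
becomes the Dirichlet quotient argument of Agmon and Nirenberg \cite{AN} and
Bardos and Tartar \cite{BT}. The paper \cite{CK} treats strong solutions and a
drift in nondivergence form. Our adjoint equation contains $\dv(bp)$ with $b$
merely bounded, so we take the quotient one derivative lower. For related
quotients in backward uniqueness with rough coefficients, see Kukavica \cite{Ku}.

Section \ref{sec2} introduces the spaces and the operators $L_j$. Section
\ref{sec3} proves unique continuation and Theorem \ref{mt}. Section \ref{sec4},
which is not needed for that proof, records what the same equation says about
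Problem 1. The textbook facts are stated in Section \ref{sec5}.

\section{Sobolev spaces and control operators}\label{sec2}

Let $H=L^2(\re^N)$, with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$. For
Hilbert spaces $X\subset Y$ we write
\[
W(0,T,X,Y)=\{\xi\in L^2(0,T;X):\xi'\in L^2(0,T;Y)\},
\]
and we abbreviate $W=W(0,T,H^1(\re^N),H^{-1}(\re^N))$.

By Theorem \ref{lions}, problem \eqref{state} has a unique solution
$u\in W\subset C([0,T];H)$, and
\begin{equation}\label{final}
u(T)=L_0f+\sum_{i=1}^nL_iw_i
\end{equation}
with bounded linear operators $L_j\colon\cH_j\to H$. By the same theorem, for
$\zeta\in H$ the adjoint problem
\begin{equation}\label{adj}
\left|\begin{array}{l}
-p_t-\Delta p+ap-\dv(bp)=0\quad\text{in }Q,\\[3pt]
p(T)=\zeta
\end{array}\right.
\end{equation}
has a unique solution $p\in W$, and $\zeta\mapsto p$ is bounded from $H$ to $W$.
If $F$ is the right-hand side of \eqref{state}, then $\frac{d}{dt}(u,p)=(F,p)$.
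Integration over $(0,T)$ gives
\begin{equation}\label{star}
L_j^*\zeta=p|_{\cO_j\times(0,T)},\qquad j=0,\dots,n.
\end{equation}

\begin{proposition}\label{compact}
Each $L_j^*\colon H\to\cH_j$ is compact.
\end{proposition}

\begin{proof}
Let $B$ be a ball containing $\cO_j$. Restriction to $B$ is bounded from $W$ to
$W(0,T,H^1(B),H^{-1}(B))$, and this space is compactly embedded in
$L^2(B\times(0,T))$ by the Aubin-Lions lemma. Now use \eqref{star}.
\end{proof}

For unique continuation we shall also use the Hilbert space
\[
V=\{\phi\in H^1(\re^N):|y|\phi\in H\},\qquad
\|\phi\|_V^2=\|\phi\|^2+\|\nabla\phi\|^2+\|y\phi\|^2 .
\]
Test functions are dense in $V$, by truncation and mollification, and
$V\subset H\subset V'$. Let $(\cdot,\cdot)_*$ and $\|\cdot\|_*$ be the inner
product and norm of $V'$; then $\|\phi\|_*\le\|\phi\|$ for $\phi\in H$. The Riesz
isometry from $V$ onto $V'$ is $A=1-\Delta+|y|^2$, so that
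\begin{equation}\label{riesz}
(g,A\phi)_*=\langle g,\phi\rangle\quad\text{and}\quad
(\phi,A\phi)_*=\|\phi\|^2\qquad(g\in V',\ \phi\in V).
\end{equation}

\section{Approximate controllability}\label{sec3}

We first treat the leader alone.

\begin{proposition}\label{uc}
If the solution $p$ of \eqref{adj} vanishes in $\cO_0\times(0,T)$, then
$\zeta=0$. Equivalently, by \eqref{star}, the range of $L_0$ is dense in $H$.
\end{proposition}

\begin{proof}
After a translation, $\cO_0$ contains a ball $\{|x|<\delta\}$. We rescale $p$
around $(x,t)=(0,0)$ to obtain a function that decays faster than every
exponential, and then show that such decay forces $\zeta=0$.

\medskip
\textbf{Step 1.} For $y\in\re^N$ and $s\ge s_0=-\frac14\log(4T)$, put
\[
r=e^{-2s},\qquad x=ry,\qquad t=r^2/4,\qquad P(y,s)=p(x,t).
\]
Thus $s=s_0$ corresponds to $t=T$. We regard $a$ and $b$ as functions of
$(y,s)$. Since $P_s=-2y\cdot\nabla P-r^2p_t$, equation \eqref{adj} reads, in the
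sense of distributions,
\[
P_s=\Delta P-2y\cdot\nabla P-r^2aP+r\dv(bP).
\]
Let $G=e^{-|y|^2/2}$ and $v=e^{-(N+1)s}GP$. From $\nabla G=-yG$ we get
$G(\Delta P-2y\cdot\nabla P)=(\Delta-|y|^2+N)(GP)$, and hence
\begin{equation}\label{eqv}
v'+Av=g,\qquad\text{where}\quad
\langle g,\phi\rangle=\int_{\re^N}v\,
\big[\,r\,b\cdot(y\phi-\nabla\phi)-r^2a\phi\,\big]\,dy .
\end{equation}
Since $r\le2\sqrt T$, the Cauchy-Schwarz inequality gives
\begin{equation}\label{small}
\|g\|_*\le Ce^{-2s}\|v\|,\qquad C=2\|b\|_\infty+2\sqrt T\,\|a\|_\infty .
\end{equation}
As $p\in W$ and $(1+|y|)G$ is bounded, $v$ belongs to
$L^2(s_0,S;V)\cap C([s_0,S];H)$ for every finite $S>s_0$. By \eqref{eqv} and
\eqref{small}, it belongs to $W(s_0,S,V,V')$. Finally, $P(y,s)=0$ for
$|y|<\delta e^{2s}$, and $\|P(s)\|=e^{Ns}\|p(t)\|$. Therefore
\begin{equation}\label{fast}
\|v(s)\|_*\le\|v(s)\|\le
\exp\!\big(-s-\tfrac12\delta^2e^{4s}\big)\max_{0\le t\le T}\|p(t)\| .
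\end{equation}

\medskip
\textbf{Step 2.} Suppose that $\zeta\ne0$, so that $v(s_0)\ne0$. Let
$[s_0,s_1)$, with $s_1\le\infty$, be the largest interval starting at $s_0$ on
which $v(s)\neq0$. On it define
\[
\Lambda=\frac{\|v\|^2}{\|v\|_*^2},\qquad h=Av-\Lambda v .
\]
By \eqref{riesz} and \eqref{eqv}, we have $(v,h)_*=0$ and $v'=g-h-\Lambda v$. By
Theorem \ref{lions}(i) and \eqref{riesz}, the functions $\|v\|^2$ and
$\|v\|_*^2$ are locally absolutely continuous, with derivatives $2(v',Av)_*$ and
$2(v',v)_*$. Hence, almost everywhere,
\[
\Lambda'=\frac{2(v',h)_*}{\|v\|_*^2}
=\frac{2(g,h)_*-2\|h\|_*^2}{\|v\|_*^2}
\le\frac{\|g\|_*^2}{2\|v\|_*^2}
\le\frac{C^2}{2}\,e^{-4s}\Lambda .
\]
Since $e^{-4s}$ is integrable on $(s_0,\infty)$, the function $\Lambda$ is
bounded on $[s_0,s_1)$. Consequently there is a constant $\mu$ such that
\[
\big(\log\|v\|_*\big)'=\frac{(g,v)_*}{\|v\|_*^2}-\Lambda
\ge-Ce^{-2s}\sqrt\Lambda-\Lambda\ge-\mu .
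\]
Thus $\|v(s)\|_*\ge e^{-\mu(s-s_0)}\|v(s_0)\|_*$ on $[s_0,s_1)$. By continuity
this forces $s_1=\infty$, and then it contradicts \eqref{fast} for large $s$.
\end{proof}

We now bring in the followers.

\begin{proof}[Proof of Theorem \ref{mt}]
Fix $f$ and write $z=u(T)-u^T$. By \eqref{final}, $J_i$ is a convex quadratic
function of $w_i$, with gradient $w_i+\alpha_iL_i^*(\rho_i^2z)$. So $\mathbf w$
is a Nash equilibrium if and only if
\begin{equation}\label{el}
w_i=-\alpha_iL_i^*(\rho_i^2z),\qquad i=1,\dots,n.
\end{equation}
Inserting \eqref{el} in \eqref{final} gives
\begin{equation}\label{key}
(I+M)z=L_0f-u^T,\qquad\text{where}\quad
Mz=\sum_{i=1}^n\alpha_iL_iL_i^*(\rho_i^2z).
\end{equation}
Conversely, let $z\in H$ solve \eqref{key} and define $\mathbf w$ by \eqref{el}.
Its final error is $L_0f-Mz-u^T=z$, so $\mathbf w$ is a Nash equilibrium. The
equilibria for $f$ are therefore in bijection with the solutions of \eqref{key}.

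By hypothesis, \eqref{key} has exactly one solution for some $f$, so $I+M$ is
injective. By Proposition \ref{compact}, $M$ is compact. The Fredholm
alternative shows that $I+M$ is an isomorphism of $H$. Hence every $f$ has
exactly one equilibrium, and
\[
u(\cdot,T,f,\mathbf w(f))=u^T+(I+M)^{-1}(L_0f-u^T).
\]
The set of final states is thus the image of the range of $L_0$ under a
homeomorphism of $H$. It is dense by Proposition \ref{uc}.
\end{proof}

\section{Existence and uniqueness of the Nash equilibrium}\label{sec4}

Equation \eqref{key} also shows that existence for all $f$ implies uniqueness.
It gives as well a smallness condition of the kind obtained in
\cite[Section 4]{JM} from the Lax-Milgram lemma.

\begin{theorem}
The hypothesis of Theorem \ref{mt} holds in each of the following cases:
\begin{enumerate}
\item[(i)] every $f\in\cH_0$ has at least one Nash equilibrium;
\item[(ii)] $\sum_{i=1}^n\alpha_i\|L_i\|^2\|\rho_i\|_\infty^2<1$.
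\end{enumerate}
\end{theorem}

\begin{proof}
The bijection between equilibria and solutions of \eqref{key} was obtained
without that hypothesis, so it suffices to show that $I+M$ is invertible. In
case (i), the range of $I+M$ contains the dense set $L_0\cH_0-u^T$. By the
Fredholm alternative this range is closed, so $I+M$ is onto, and hence
invertible. In case (ii), $\|M\|<1$.
\end{proof}

\section{Appendix: Existence of the state and other standard facts}\label{sec5}

The first result is J.-L. Lions' variational theory of linear parabolic
equations; see \cite[Chapter XVIII]{DaL}.

\begin{theorem}\label{lions}
Let $X$ be a separable Hilbert space, densely and continuously embedded in $H$,
so that $X\subset H\subset X'$.
\begin{enumerate}
\item[(i)] The space $W(0,T,X,X')$ embeds continuously in $C([0,T];H)$. For
$\xi,\eta$ in this space, $t\mapsto(\xi,\eta)$ is absolutely continuous, with
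derivative $\langle\xi',\eta\rangle+\langle\eta',\xi\rangle$.
\item[(ii)] Let $\beta(t;\cdot,\cdot)$ be uniformly bounded bilinear forms on
$X$, measurable in $t$, with
$\beta(t;\phi,\phi)\ge c\|\phi\|_X^2-\lambda\|\phi\|^2$ for some $c>0$ and
$\lambda\in\re$. For $F\in L^2(0,T;X')$ and $\xi_0\in H$ there is a unique
$\xi\in W(0,T,X,X')$ with $\xi'+\beta(t;\xi,\cdot)=F$ and $\xi(0)=\xi_0$. It
depends linearly and continuously on $(F,\xi_0)$.
\end{enumerate}
\end{theorem}

For \eqref{state}, take $X=H^1(\re^N)$ and
\[
\beta(t;\phi,\psi)=\int_{\re^N}
\big(\nabla\phi\cdot\nabla\psi+a\phi\psi+(b\cdot\nabla\phi)\psi\big)\,dx .
\]
Young's inequality gives $\beta(t;\phi,\phi)\ge\frac12\|\nabla\phi\|^2
-(\|a\|_\infty+\frac12\|b\|_\infty^2)\|\phi\|^2$, as required. For \eqref{adj},
exchange $\phi$ and $\psi$ and reverse time.

The other two results are the following.

\textbf{$\bullet$ Aubin-Lions lemma} \cite[Chapter 1, Theorem 5.1]{L2}. If
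$B\subset\re^N$ is a ball, the embedding of $W(0,T,H^1(B),H^{-1}(B))$ in
$L^2(B\times(0,T))$ is compact.

\textbf{$\bullet$ Fredholm alternative} \cite[Theorem 6.6]{Br}. If $M$ is a
compact linear operator on $H$, then $I+M$ has closed range, and it is injective
if and only if it is onto. In that case its inverse is bounded.

\end{document}
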